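# Optimal acceleration of Bregman forward-backward splitting in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a sum $f+g$ of convex functions on a closed subspace of $L^p$, $1<p<\infty$, when a minimizer exists and $g$ is smooth relative to a power $\|\cdot\|^r$, $r>1$. Forward-backward splitting with the associated duality mapping has the rate $O(1/n)$. We construct a method that uses one gradient and one resolvent of fixed stepsize per iteration, has the rate $O(n^{-\min\{p,2\}})$, and converges in norm. For all $p$ and $r$, we prove that in $\ell^p$ no deterministic method based on values, gradients and implicit steps of bounded size has a better worst-case order.

**Keywords:** convergence rate; forward-backward splitting; duality mapping; relative smoothness; oracle complexity

**Mathematics Subject Classification:** 65K05, 90C25, 90C60

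## 1. Introduction

Let $1<p,r<\infty$ and let $X$ be a closed subspace of a real Lebesgue space $L^p$. On $L^p$ put
$$h=\tfrac1r\|\cdot\|^r,\qquad J=\nabla h,\qquad D(x,y)=h(x)-h(y)-\langle Jy,x-y\rangle .$$
We are concerned with the problem
$$\min_{x\in X}\ \Phi(x):=f(x)+g(x) \tag{1.1}$$
under these standing assumptions:

- $f:X\to(-\infty,+\infty]$ is a closed proper convex function.
- $g:X\to\mathbb R$ is convex, continuous and Gâteaux differentiable, and $Lh-g$ is convex on $X$ for some $L\ge0$.
- The minimum $\Phi^*$ is attained, on a set denoted by $\mathrm{Sol}(P)$.

The forward-backward iteration for (1.1) is
$$x_{n+1}=\operatorname{argmin}_{x\in X}\{tf(x)+t\langle\nabla g(x_n),x\rangle+D(x,x_n)\}. \tag{1.2}$$
For $g=0$ and $r=2$, this is the proximal point method studied by Alber, Burachik and Iusem [1]. Guan and Song [2] analyzed (1.2) with a power duality mapping. In [3] they took $r=2$ and made the gradient step partly implicit:
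$$Jx_n-t_n\nabla g(x_n)-\lambda_n\big(\nabla g(x_{n+1})-\nabla g(x_n)\big)\in Jx_{n+1}+t_n\partial f(x_{n+1}). \tag{1.3}$$
Convexity of $Lh-g$ appears in their Propositions 3.4 and 3.5. Their best rate is $O(1/n)$, and they obtain weak convergence when $J$ is weakly continuous. Convexity of $Lh-g$ is called relative smoothness. It gives (1.2) the rate $O(1/n)$ for general kernels $h$ [4, 5].

In a Hilbert space with $r=2$, extrapolation improves the rate to $O(1/n^2)$ [6, 7, 8]. Dragomir, Taylor, d'Aspremont and Bolte [9] showed that no Bregman first-order method improves on $1/n$ for all kernels. Hanzely, Richtárik and Xiao [10] obtained the rate $n^{-\gamma}$ under the condition
$$D\big((1-\theta)x+\theta z,(1-\theta)x+\theta z'\big)\le\theta^\gamma D(z,z').$$
This condition fails for $h=|\cdot|^p/p$, $p\ne2$, already on the real line, because the ratios $h''(y)/h''(z)$ are unbounded. See [11, 12] for recent work on accelerated Bregman methods. The papers [13, 14] use powers of $\|x-x_n\|$ in place of $D(x,x_n)$, which gives a different backward step.

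For $r\in\{2,p\}$, relative smoothness makes $\nabla g$ Hölder continuous on bounded sets. Over a ball, the methods of Nemirovskii and Nesterov [15] then give $n^{-(3p/2-1)}$ for $p<2$ and $n^{-(1+2/p)}$ for $p>2$. These exponents are optimal for the Hölder classes [16].

We determine how far (1.2) can be accelerated. Throughout, let
$$\gamma=\min\{p,2\}.$$
Theorem 3.1 gives a method with fixed stepsize $t$, $tL\le\frac12$, which, started at the origin, satisfies
$$\Phi(x^n)-\Phi^*\le C(p,r)\,\frac{\|x^\dagger\|^r}{t\,n^{\gamma}},\qquad \|x^n-x^\dagger\|\to0,$$
where $x^\dagger$ is the solution of least norm. For every $p\neq2$, the exponent $\gamma$ exceeds both $1$ and the exponent obtained from [15]. Theorem 3.2 gives a matching lower bound in $\ell^p$ for deterministic methods, even when implicit steps of bounded size, as in (1.3), are allowed. The case $g=0$ determines the optimal acceleration of the proximal point method with bounded stepsizes.

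The proof couples a descent step with a mirror step, as in [6, 17], and follows a path of regularized problems, as in [18]. The new ingredient is a nonlinear extrapolation rule applied pointwise. We analyze it with potential functions, in the spirit of Burkholder's method in online learning [19] and of pathwise maximal inequalities [20]. The lower bound starts from the smoothed maxima of [16], with a smoothing adapted to $h$.

## 2. Mathematical toolbox

Let $q$ and $r'$ be the exponents conjugate to $p$ and $r$. The letters $c,C$ denote positive constants depending only on the exponents, and $A\asymp B$ means $cB\le A\le CB$. For $s>1$ and $u,v\in\mathbb R$, put
$$j_s(u)=|u|^{s-1}\operatorname{sgn}u,\qquad d_s(u,v)=v^2(|u|+|v|)^{s-2},\qquad d_s(0,0)=0,$$
and let $B_s$ be the Bregman distance of $|\cdot|^s/s$ on $\mathbb R$. Then
$$B_s(u+v,u)\asymp d_s(u,v). \tag{2.1}$$
Indeed, the quotient is a positive continuous function of $v/u$, with positive limits at $0$ and $\pm\infty$. We have $Jy=\|y\|^{r-p}j_p(y)$ and
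$$D(x,y)\ge B_r(\|x\|,\|y\|). \tag{2.2}$$
Also $D(y,x)=D_*(Jx,Jy)$, where $D_*$ is the Bregman distance of $\|\cdot\|_q^{r'}/r'$.

**Lemma 2.1.** *For $u,v\in L^p$, not both zero,*
$$D(u+v,u)\asymp(\|u\|+\|v\|)^{r-p}\int d_p(u,v).$$
*In particular, $D(x,y)\asymp D(y,x)$.*

*Proof.* The case $r=p$ is (2.1). For general $r$, suppose first that $\|v\|\le\|u\|/2$. For $\tau\in[0,1]$, let
$$N=\|u+\tau v\|,\qquad K=\int j_p(u+\tau v)v,\qquad I=\int|u+\tau v|^{p-2}v^2 .$$
By Fubini's theorem, $K$ is absolutely continuous with $K'=(p-1)I$. Thus, almost everywhere,
$$(N^r/r)''=(p-1)N^{r-p}I+(r-p)N^{r-2p}K^2\asymp\|u\|^{r-p}I,$$
since $K^2\le N^pI$ and $N\asymp\|u\|$. Integration against $1-\tau$ reduces the claim to the case $r=p$.

Otherwise, normalize $\|u\|+\|v\|=1$, so that $\|v\|\ge1/3$. Every power $\|\cdot\|^r$ is uniformly convex on bounded sets [21]. Hence $D(u+v,u)\asymp1$ for every $r$, including $r=p$. This proves the estimate. The last assertion follows from $d_p(u,v)\asymp d_p(u+v,-v)$. □

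For $y\in L^p$, let $\Pi y$ minimize $D(\cdot,y)$ on $X$. If $X=L^p$, then $\Pi$ is the identity. In general $J\Pi y$ and $Jy$ agree on $X$, and therefore
$$D(u,y)=D(u,\Pi y)+D(\Pi y,y),\qquad u\in X.$$

Fix $t>0$ with $tL\le\frac12$ and a starting point $a\in X$. Put
$$\psi=D(\cdot,a),\qquad F_\lambda=t\Phi+\lambda\psi,$$
$$T_\lambda y=\operatorname{argmin}_{x\in X}\big\{tf(x)+h(x)-\langle(1-\lambda)Jy+\lambda Ja-t\nabla g(\Pi y),x\rangle\big\}.$$
Evaluating $T_\lambda$ takes one gradient of $g$ and one resolvent $(J+t\partial f)^{-1}$. For $\lambda>0$, the function $F_\lambda$ has a unique minimizer $w_\lambda$. Its optimality condition gives
$$F_\lambda(x)-F_\lambda(w_\lambda)\ge\lambda D(x,w_\lambda). \tag{2.3}$$
Comparing minimizers shows that $\psi(w_\lambda)$ is nonincreasing in $\lambda$ and is at most $\min_{\mathrm{Sol}(P)}\psi$.

**Lemma 2.2.** (cf. [4, 5]) *For $0\le\lambda\le\frac12$, $y\in L^p$ and $u\in X$,*
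$$F_\lambda(T_\lambda y)\le F_\lambda(u)+(1-\lambda)D(u,y)-D(u,T_\lambda y).$$

*Proof.* Let $\bar y=\Pi y$ and $G=tg+\lambda\psi$, and let $l$ be the linearization of $G$ at $\bar y$. Since $tL+\lambda\le1$,
$$l+\lambda D(\cdot,\bar y)\le G\le l+D(\cdot,\bar y)\quad\text{on }X.$$
The point $x=T_\lambda y$ minimizes $tf+l+D(\cdot,\bar y)$, so
$$tf(x)+l(x)+D(x,\bar y)+D(u,x)\le tf(u)+l(u)+D(u,\bar y).$$
Combine these inequalities with $D(u,\bar y)\le D(u,y)$. □

## 3. Main results

The method has two small parameters $\varepsilon,\delta>0$, which will depend only on $p$ and $r$. We write $\operatorname{med}$ for the median of three numbers.

**Algorithm 3.1. One cycle.** Given $T:L^p\to X$, $\theta\in(0,1)$ and $x_0\in X$, set $m=\lceil1/\theta\rceil$, $z_1=x_0$ and $s_0=0$. Let $\rho=\|x_0\|^{r-p}$, or $\rho=1$ if $x_0=0$. For $k=1,\dots,m$, compute
$$\begin{cases}y_k=(1-\theta)x_{k-1}+\theta z_k,\\ x_k=Ty_k,\\ \eta_k=\rho^{-1}(1-\theta)^{-k}(Jy_k-Jx_k),\\ s_k=s_{k-1}-\varepsilon\theta^{1-\gamma}\eta_k,\end{cases}$$
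and define $z_{k+1}$ pointwise as follows. If $p<2$, put
$$\zeta_k=j_q\big(j_p(x_0)+s_k\big),\qquad z_{k+1}=\zeta_k+\varepsilon^{3/2}\operatorname{med}(0,\zeta_k,-x_k/\theta). \tag{3.1}$$
If $p\ge2$, put $\sigma_k=\sum_{i=1}^k\big||x_i|^{p/2}-|y_i|^{p/2}\big|$ and
$$\mu_k=\max\big\{|x_0|,\ \sigma_k^{2/p},\ |s_1|^{q-1},\dots,|s_k|^{q-1}\big\},\qquad z_{k+1}=x_0+s_k\mu_k^{2-p}, \tag{3.2}$$
with $z_{k+1}=x_0$ where $\mu_k=0$.

**Algorithm 3.2. Accelerated forward-backward splitting.** Starting from $a$, apply $T_{1/2}$ a total of $\lceil\log_2(1/\delta)\rceil$ times. Then, for $j=0,1,\dots$, run Algorithm 3.1 from the latest point with
$$\lambda_j=\tfrac12(1-\delta/2)^j,\qquad T=T_{\lambda_j},\qquad\theta=(\delta\lambda_j)^{1/\gamma}.$$
Denote by $x^n$ the result of the $n$th evaluation of a map $T_\lambda$.

**Remark 3.1.** Both rules give
$$|z_{k+1}|\le C\big(|x_0|+|s_k|^{q-1}\big), \tag{3.3}$$
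so all iterates lie in $L^p$. For $p<2$, the curvature of $|\cdot|^p$ blows up at zero, and (3.1) adds momentum to coordinates that move toward zero. For $p>2$, the curvature grows at infinity, and (3.2) remembers the largest scale reached by each coordinate.

The first proposition concerns real numbers only.

**Proposition 3.1.** *There is $\varepsilon_0(p)\in(0,\frac14]$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0<\theta\le\varepsilon^2$ and $n\le2/\theta$. Let $x_0,\dots,x_n$ and $\eta_1,\dots,\eta_n$ be arbitrary real numbers. Define $s_k,z_k,y_k$ as in Algorithm 3.1, and put*
$$E_k=d_p(y_k,x_k-y_k)+d_q(j_p(y_k),\eta_k).$$
*Then, for every $w\in\mathbb R$,*
$$\theta\sum_{k=1}^n\eta_k(z_k-w)\le C\sqrt\varepsilon\sum_{k=1}^nE_k+\frac{C\theta^\gamma}{\varepsilon}\,d_p(x_0,w-x_0). \tag{3.4}$$

*Proof.* **(i) The case $p<2$.** Put $\kappa=\varepsilon^{3/2}$ and rescale:
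$$V_k=x_k/\theta,\quad Y_k=y_k/\theta,\quad \xi_k=\theta^{1-p}\eta_k,\quad S_k=j_p(x_0)+s_k .$$
Then $Y_k=(1-\theta)V_{k-1}+z_k$ and $S_k=S_{k-1}-\varepsilon\xi_k$. Since $q>2$,
$$\hat E_k:=\theta^{-p}E_k=d_p(Y_k,V_k-Y_k)+d_q(j_p(Y_k),\xi_k)\ge|\xi_k|^q.$$
Define
$$\phi(S,V)=\int_0^S\operatorname{med}(0,j_q(s),-V)\,ds,\qquad U_k=\tfrac1q|S_k|^q+\kappa\phi(S_k,V_k).$$
We have $0\le\phi(S,V)\le|S|^q/q$ and $\phi(S_0,V_0)=0$. For $S>0$, Fubini's theorem gives
$$\phi(S,V)=\int_0^{\max\{-V,0\}}(S-v^{p-1})_+\,dv. \tag{3.5}$$

By (3.1), $z_k$ is the derivative of $|S|^q/q+\kappa\phi(S,V_{k-1})$ at $S=S_{k-1}$. The median is a nondecreasing 1-Lipschitz function of $j_q(s)$, so the Taylor remainder is at most $2B_q(S_k,S_{k-1})$. Hence
$$U_k-U_{k-1}+\varepsilon\xi_kz_k\le C\varepsilon^2d_q(S_{k-1},\xi_k)+\kappa\Delta, \tag{3.6}$$
where $\Delta=\phi(S_k,V_k)-\phi(S_k,V_{k-1})$.

We claim that the right side of (3.6) is at most $C\kappa\hat E_k$. Both $d_q(S_{k-1},\xi_k)$ and $\Delta$ are at most $(|S_{k-1}|+|\xi_k|)^q$. This proves the claim when $S_{k-1}=0$. Otherwise, homogeneity and symmetry allow us to assume $S_{k-1}=1$, so that $1\le z_k\le2$. The same bound then proves the claim when $\hat E_k\ge c_0$, for any fixed $c_0=c_0(p)>0$.

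Choose $c_0$ so small that $\hat E_k<c_0$ forces
$$|\xi_k|\le1,\qquad(3/4)^{p-1}\le S_k\le2^{p-1},\qquad|V_k-Y_k|\le\tfrac18\max\{1,|Y_k|\}.$$
The last requirement can be met because its failure gives $\hat E_k\ge9^{p-2}8^{-p}$. Suppose now that $\hat E_k<c_0$. By (3.5), $\phi(S_k,\cdot)$ is nonincreasing, constant on $(-\infty,-2]$, and zero on $[0,\infty)$. It follows that $\Delta\le0$:

- If $V_{k-1}\le-2$, then $\phi(S_k,V_{k-1})$ is the maximal value.
- If $V_{k-1}\ge0$, then $Y_k\ge1$, so $V_k>0$.
- If $-2<V_{k-1}<0$, then $V_{k-1}+1\le Y_k\le2$, so $V_k\ge Y_k-\frac14>V_{k-1}$.

If $|Y_k|\ge\frac14$, then $d_q(1,\xi_k)\le C\hat E_k$, and the claim follows. If $|Y_k|<\frac14$, then $V_{k-1}\le-\frac34$ and $V_k\ge-\frac38$. In this case
$$\Delta\le-\int_{3/8}^{3/4}\big((3/4)^{p-1}-v^{p-1}\big)\,dv=-c .$$
The right side of (3.6) is then at most $C\varepsilon^2-c\varepsilon^{3/2}$, which is negative if $\varepsilon_0$ is small. This proves the claim.

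Summing (3.6), we obtain
$$\varepsilon\sum_k\xi_k(z_k-w)\le U_0-U_n+(S_n-S_0)w+C\kappa\sum_k\hat E_k .$$
By Young's inequality, $S_nw-U_n\le|w|^p/p$. Also $U_0-S_0w+|w|^p/p=B_p(w,x_0)$. Multiplication by $\theta^p/\varepsilon$ gives (3.4).

**(ii) The case $p\ge2$.** Put $b=\frac12-\frac1p$, $\sigma_0=0$ and $\mu_0=|x_0|$. For $\mu\ge0$, define
$$W_\mu(s)=\begin{cases}\frac12s^2\mu^{2-p}+b\mu^p,&|s|<\mu^{p-1},\\ |s|^q/q,&|s|\ge\mu^{p-1}.\end{cases}$$
The two formulas and their derivatives agree at the junction. The derivative is locally absolutely continuous, with $0\le W_\mu''(s)\le\max\{\mu^{p-1},|s|\}^{q-2}$. Since $q\le2$,
$$W_\mu(s+v)-W_\mu(s)-W_\mu'(s)v\le C\min\{v^2\mu^{2-p},|v|^q\}\le Cd_q(\mu^{p-1},v).$$

Let $U_k=W_{\mu_k}(s_k)$. By (3.2), $z_k-x_0=W'_{\mu_{k-1}}(s_{k-1})$. Raising $\mu$ from $\mu_{k-1}$ to $\max\{\mu_{k-1},|s_k|^{q-1}\}$ does not change $W_\mu(s_k)$. Raising it further to $\mu_k$ increases $\mu^p$, and hence $W_\mu(s_k)$, by at most $\sigma_k^2-\sigma_{k-1}^2$. Therefore
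$$U_k-U_{k-1}+\frac\varepsilon\theta\eta_k(z_k-x_0)\le Cd_q\Big(\mu_{k-1}^{p-1},\frac\varepsilon\theta\eta_k\Big)+\sigma_k^2-\sigma_{k-1}^2. \tag{3.7}$$

We have $|z_k|\le2\mu_{k-1}$ and $|y_k|\le\max\{|x_{k-1}|,|z_k|\}$. Induction gives
$$|y_k|^{p/2}\le(2\mu_{k-1})^{p/2}+\sigma_{k-1},$$
so $|y_k|\le3\mu_{k-1}$. As $q\le2$ and $\varepsilon/\theta\ge1$, the $d_q$ term in (3.7) is at most $C(\varepsilon/\theta)^2E_k$. The mean value theorem and the Cauchy–Schwarz inequality give
$$\sigma_n^2\le Cn\sum_kd_p(y_k,x_k-y_k)\le\frac C\theta\sum_kE_k .$$
Finally, with $v=w-x_0$,
$$U_0-U_n+s_nv\le\tfrac12v^2\mu_n^{p-2}-b(\mu_n^p-|x_0|^p)\le\tfrac12d_p(x_0,v),$$
because the middle expression, as a function of $\mu_n\ge|x_0|$, is largest at $\max\{|x_0|,|v|\}$. Sum (3.7), multiply by $\theta^2/\varepsilon$ and use $\theta\le\varepsilon^2$. This yields (3.4). □

**Proposition 3.2.** *There are $\varepsilon,\delta\in(0,\frac14]$, depending only on $p,r$, with the following property. Let $F$ be convex on $X$ with minimizer $w$, let $0<\lambda\le1$, and let $T:L^p\to X$. Assume that*
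$$F(Ty)\le F(u)+D(u,y)-D(u,Ty),\qquad F(u)-F(w)\ge\lambda D(u,w) \tag{3.8}$$
*for all $y\in L^p$ and $u\in X$. Run Algorithm 3.1 from $x_0\in\operatorname{dom}F$ with $\theta=(\delta\lambda)^{1/\gamma}$, and put $e_k=F(x_k)-F(w)$. If $r\ne p$, assume also that $w\ne0$ and $e_0\le2\delta\lambda h(w)$. Then*
$$e_k\le\tfrac54e_0\quad(1\le k\le m),\qquad e_m\le\tfrac12e_0 .$$

*Proof.* We choose $\varepsilon\le\varepsilon_0$ first and then $\delta\le\varepsilon^4$, so that $\theta\le\varepsilon^2$. The constants $c,C$ below depend on neither. The numbers $A_k=(1-\theta)^{-k}$ lie in $[1,4]$ for $k\le m$, and $A_m\ge\frac52$.

Apply (3.8) with $u=(1-\theta)x_{k-1}+\theta w$, and use the identity
$$D(u,y)-D(u,x)=\langle Jy-Jx,y-u\rangle-D(y,x).$$
This gives
$$e_k\le(1-\theta)e_{k-1}+\theta\langle Jy_k-Jx_k,z_k-w\rangle-D(y_k,x_k).$$
After multiplying by $A_k$ and summing,
$$A_ke_k\le e_0+\rho\theta\sum_{i\le k}\langle\eta_i,z_i-w\rangle-\sum_{i\le k}D(y_i,x_i). \tag{3.9}$$

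Define $E_i$ pointwise as in Proposition 3.1. Suppose that
$$D(y_i,x_i)\ge c\rho\int E_i\quad(i\le k),\qquad\rho\int d_p(x_0,w-x_0)\le CD(x_0,w). \tag{3.10}$$
Integrate (3.4), with an arbitrary $v\in L^p$ in place of $w$. For small $\varepsilon$, the last sum in (3.9) absorbs the terms $E_i$, and we get
$$A_ke_k+\rho\theta\Big\langle\sum_{i\le k}\eta_i,w-v\Big\rangle\le e_0+\frac{C\rho\theta^\gamma}{\varepsilon}\int d_p(x_0,v-x_0). \tag{3.11}$$
Take $v=w$. Since $\theta^\gamma=\delta\lambda$ and $\lambda D(x_0,w)\le e_0$, for small $\delta$ we have
$$A_ke_k\le(1+C\delta/\varepsilon)e_0\le\tfrac54e_0. \tag{3.12}$$
It therefore suffices to prove (3.10) for $k=m$. If $r=p$, it follows directly from Lemma 2.1, applied to $D$ and $D_*$.

Let $r\ne p$ and $R=\|w\|$. If $F(x)-F(w)\le\frac54e_0$, then $D(x,w)\le3\delta h(w)$. For small $\delta$, (2.2) then gives
$$\tfrac34R\le\|x\|\le\tfrac54R. \tag{3.13}$$
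In particular $\rho\asymp R^{r-p}$, and Lemma 2.1 gives the second inequality in (3.10).

We prove by induction that $R/2\le\|y_i\|\le2R$. This holds for $y_1=x_0$. Assume it for $i\le k$. By (3.8), $D(w,x_i)\le D(w,y_i)\le CR^r$, so $\|x_i\|\le CR$ by (2.2). Lemma 2.1 now gives
$$D(y_i,x_i)\asymp\rho\int d_p(y_i,x_i-y_i)$$
and
$$D(y_i,x_i)=D_*(Jx_i,Jy_i)\asymp R^{(r-1)(r'-q)}\rho^q\int d_q(j_p(y_i),\eta_i)\asymp\rho\int d_q(j_p(y_i),\eta_i).$$
Thus (3.10)–(3.12) hold for this $k$, and $x_k$ satisfies (3.13).

In (3.11), take the supremum over $\|v-w\|\le R$. Since $e_0\le C\rho\theta^\gamma R^p$, we obtain $\|s_k\|_q\le CR^{p-1}$. By (3.3), $\|z_{k+1}\|\le CR$. Hence $\|y_{k+1}-x_k\|\le C\theta R\le R/4$ for small $\delta$, which completes the induction. □

From now on, $\varepsilon$ and $\delta$ are fixed as in Proposition 3.2.

**Theorem 3.1.** *Let $t>0$ and $tL\le\frac12$. Let $a\in X$ be arbitrary if $r=p$, and let $a=0$ otherwise. Let $x^\dagger$ be the minimizer of $D(\cdot,a)$ on $\mathrm{Sol}(P)$. Then Algorithm 3.2 satisfies:*

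(i) *$\displaystyle\Phi(x^n)-\Phi^*\le\frac{C\,D(x^\dagger,a)}{t\,n^{\min\{p,2\}}}$ for all $n\ge1$, where $C=C(p,r)$.*

(ii) *$x^n\to x^\dagger$ in norm.*

*Proof.* If $a\in\mathrm{Sol}(P)$, all iterates equal $a$. Otherwise $w_\lambda\ne a$ for all $\lambda>0$, because $\nabla\psi(a)=0$.

(i) Let $\lambda_j\alpha_j$ be the value of $F_{\lambda_j}-\min F_{\lambda_j}$ at the start of cycle $j$. We claim that
$$\alpha_j\le2\delta\,\psi(w_{\lambda_j}). \tag{3.14}$$
During the initial steps, Lemma 2.2 gives
$$F_{1/2}(x^n)-\min F_{1/2}\le2^{-n}\psi(w_{1/2}).$$
This proves (3.14) for $j=0$, and also (i) for these boundedly many $n$.

Assume (3.14) for $j$. By Lemma 2.2 and (2.3), Proposition 3.2 applies to cycle $j$; note that $\psi=h$ when $r\ne p$. Let $x$ be the last point of the cycle. Since $F_{\lambda_{j+1}}=F_{\lambda_j}-\frac\delta2\lambda_j\psi$,
$$\Big(1-\frac\delta2\Big)\alpha_{j+1}\le\frac{\alpha_j}2+\frac\delta2\big(\psi(w_{\lambda_{j+1}})-\psi(x)\big). \tag{3.15}$$
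The right side is at most $\frac32\delta\psi(w_{\lambda_{j+1}})$, which proves (3.14) for $j+1$.

Every iterate $x^n$ of cycle $j$ now satisfies
$$t(\Phi(x^n)-\Phi^*)+\lambda_j\psi(x^n)\le\lambda_j\big(\psi(x^\dagger)+\tfrac54\alpha_j\big)\le2\lambda_j\psi(x^\dagger). \tag{3.16}$$
Moreover,
$$n\le C+2\sum_{i\le j}(\delta\lambda_i)^{-1/\gamma}\le C\lambda_j^{-1/\gamma}.$$
Thus $\lambda_j\le Cn^{-\gamma}$, and (i) follows.

(ii) For the point $x$ in (3.15), the inequality $F_{2\lambda_j}(x)\ge F_{2\lambda_j}(w_{2\lambda_j})$ gives
$$\psi(x)\ge\psi(w_{2\lambda_j})-\alpha_j/2 .$$
Since $\psi(w_\lambda)$ has a finite limit as $\lambda\downarrow0$, (3.15) yields
$$\alpha_{j+1}\le\frac{1+\delta/2}{2-\delta}\,\alpha_j+o(1).$$
Hence $\alpha_j\to0$, and (3.16) shows that $\limsup\psi(x^n)\le\psi(x^\dagger)$.

The sequence is therefore bounded. By (i) and weak lower semicontinuity, each weak cluster point is a solution at which $\psi\le\psi(x^\dagger)$, and so equals $x^\dagger$. Thus $x^n\rightharpoonup x^\dagger$ and $\psi(x^n)\to\psi(x^\dagger)$. It follows that $\|x^n\|\to\|x^\dagger\|$, and uniform convexity gives convergence in norm. □

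**Remark 3.2.** For $r\ne p$, the choice $a=0$ served only to ensure $0<\psi(w_\lambda)\le h(w_\lambda)$. By (2.2), this also holds when $0<D(x^\dagger,a)\le c\|a\|^r$ with $c$ small. If $D(x^\dagger,a)>c\|a\|^r$, then $\|x^\dagger\|^r\le CD(x^\dagger,a)$. So for every $a$, the better of the two runs started at $a$ and at $0$ satisfies (i).

**Remark 3.3.** Let $r=p$, and suppose that $\Phi-\mu h$ is convex with $0<t\mu\le1$. Proposition 3.2 applies to $F=t\Phi$, $T=T_0$ and $\lambda=t\mu$. Repeated cycles then halve the error every $O((t\mu)^{-1/\gamma})$ steps.

We turn to the lower bound. A *query* consists of $v\in\ell^q$ and $s\in[0,1/L]$. Its *answer* is the solution $x$ of
$$Jx+s\nabla g(x)=v, \tag{3.17}$$
together with $g(x)$ and $\nabla g(x)$. The choice $s=0$ is an ordinary first-order query at an arbitrary point.

**Theorem 3.2.** *Let $X=\ell^p$, $L,R>0$ and $n\ge1$. For every deterministic method that makes $n$ queries and returns a point $\hat x$, there is a differentiable convex function $g$ such that $Lh-g$ is convex, $g$ has a minimizer of norm at most $R$, and*
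$$g(\hat x)-\min g\ge c(p,r)\,LR^r\,n^{-\min\{p,2\}}.$$

*Proof.* By homogeneity, it suffices to treat $R=9$ and one value $L=L(p,r)\ge1$. Write $x=(x(0),x(1),\dots)$, $N=n+1$ and $\alpha_0=\min\{1,25^{r-p}\}$.

**Step 1. Reduction.** We shall fix a number $\nu>0$ and a finitely supported vector $b$ with $b(0)=0$. We shall then choose differentiable convex functions $G_1\le\dots\le G_N$ that do not depend on $x(0)$. Each $G=G_k$ will satisfy
$$|G(x)|\le1+\|x\|,\qquad|\partial_iG(x)|+|b(i)|\le3\nu, \tag{3.18}$$
and, for $1\le\|x\|\le25$ and $\|e\|\le1$,
$$G(x+e)-G(x)-\langle\nabla G(x),e\rangle+\langle\nabla G(x),e\rangle^2\le C\int d_p(x,e). \tag{3.19}$$

Let $M$ be the convolution of the maximum function on $\mathbb R^3$ with a smooth even probability density supported in $[-\frac12,\frac12]^3$. Then $M$ is convex and dominates the maximum. Its first partial derivatives lie in $[0,1]$, and its second derivatives are bounded. It equals the largest argument whenever that argument exceeds the others by at least $1$.

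Let $\varphi$ vanish on $(-\infty,\frac12]$ and satisfy $\varphi''=\mathbf 1_{[1/2,3/2]}$. Then $0\le\varphi(u)\le|u|$ and $\varphi(u)\ge u-1$, with equality for $u\ge\frac32$. Define the convex functions
$$g_k(x)=M\big(4,\ G_k(x)+\varphi(x(0)),\ 3\|x\|-23\big)-x(0)-\langle b,x\rangle .$$
The $M$ term equals $4$ for $\|x\|<1$ and $3\|x\|-23$ for $\|x\|>25$.

Estimate (3.19) also holds for $\varphi(x(0))$ and for the norm. For the norm, concavity of $u^{1/p}$ bounds the Taylor remainder by $C\|x\|^{1-p}\int d_p(x,e)$, and the Cauchy–Schwarz inequality gives
$$\langle j_p(x),e\rangle^2\le(\|x\|+\|e\|)^p\int d_p(x,e).$$
Taylor's formula for $M$ and Lemma 2.1 now show that, for some $L=L(p,r)\ge1$,
$$g_k(x+e)-g_k(x)-\langle\nabla g_k(x),e\rangle\le LD(x+e,x)$$
for every $x$ and all sufficiently small $e$. For $\|x\|>25$, this uses $\|x\|^{1-p}\le\|x\|^{r-p}$. Thus the continuous function $Lh-g_k$ has a local affine support at every point, and so it is convex.

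For $k\le n$, we choose $G_k$ after seeing the $k$th query $(v,s)$, and answer according to $g_k$. If the answer satisfies $1\le\|x\|\le25$, then (3.17) and (3.18) give a number $\alpha\ge\alpha_0$ with
$$|j_p(x(i))-v(i)/\alpha|\le3\nu/\alpha_0\qquad(i\ge1). \tag{3.20}$$
At stage $N$, take $x=\hat x$ and $v=j_p(\hat x)$, so that (3.20) holds with $\alpha=1$. We shall arrange two properties:

(a) If the $k$th answer satisfies (3.20), then $G_N(x)=G_k(x)$.

(b) The function $G_N-\langle b,\cdot\rangle$ has a minimizer $x'$ with $x'(0)=0$ and $\|x'\|\le1$. Its value at $\hat x$ exceeds its minimum by at least $cN^{-\gamma}$.

These properties prove the theorem with $g=g_N$. Indeed, $g_N\ge g_k$, with equality at the $k$th answer. The gradients therefore agree there, and every answer is correct for $g_N$. Furthermore, $g_N\ge G_N-\langle b,\cdot\rangle-1$. Equality holds at $x'+(8,0,0,\dots)$, where the second argument of $M$ is at least $5$ and the others are at most $4$. This point minimizes $g_N$ and has norm at most $9$, so (b) gives the required error.

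**Step 2. Construction for $p<2$.** Put $K_0=(4/\alpha_0)^{q-1}$. Choose $K\ge1$ such that $u-2-K_0\ge u^{2-p}$ for all $u\ge K$. Define $\sigma$ by $2KN^{1+1/p}\sigma=1$, and let $\nu=\sigma^{p-1}$ and $b=0$. For $y\in\mathbb R$ and $u\ge\sigma$, put
$$\omega(y,u)=\max_{0\le\xi\le\nu}\big\{\xi(u-2\sigma-y)-\tfrac12\xi^2u^{2-p}\big\}.$$
This function is nonnegative and vanishes for $y\ge u-2\sigma$. It is jointly convex, because $u^{2-p}$ is concave. The expression in braces has $u$-derivative at least $\xi/2$, so $\omega$ is nondecreasing in $u$. In the variable $y$, it is $C^{1,1}$. Its second derivative equals $u^{p-2}$ on a subinterval of $[-2\sigma,u]$ and vanishes elsewhere, so $\omega_{yy}\le2|y|^{p-2}$.

At stage $k$, choose a new index $i_k\ge1$ such that $|v(i_k)|\le\nu$ and every earlier answer has modulus at most $\sigma$ at $i_k$. This is possible because all these sequences tend to zero. Put
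$$u_l(\tau)=\max\{\sigma,(2N+1-l)K\sigma-\tau\},$$
$$G_k(x)=\min_{\tau\ge0}\Big\{\frac{\nu\tau}4+\sum_{l\le k}\omega\big(x(i_l),u_l(\tau)\big)\Big\}.$$
The expression being minimized is jointly convex, so $G_k$ is convex. Holding a minimizing $\tau$ fixed shows that $G_k$ is differentiable, with $|\partial_iG_k|\le\nu$ and with Taylor remainder at most $C\int d_p(x,e)$. Also $0\le G_k(0)\le1$ and $\|\nabla G_k\|_q\le\nu N^{1/q}\le1$. On bounded sets, Hölder's inequality gives $\|e\|^2\le C\int d_p(x,e)$. This proves (3.18) and (3.19).

Suppose that $x$ satisfies (3.20) at stage $k$. Then $x(i_k)\le K_0\sigma$. If $u_k(\tau)>K\sigma$, the maximum defining the $k$th term is attained at $\xi=\nu$. That term then decreases in $\tau$ at rate at least $\nu/2$, so $\tau$ is not minimizing. Every minimizing $\tau$ therefore satisfies $\tau\ge(2N-k)K\sigma$.

For such $\tau$ and $l>k$, we have $u_l(\tau)=\sigma$ and $x(i_l)\ge-\sigma$. All later terms vanish, which proves (a). For $k=N$ we obtain
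$$G_N(\hat x)\ge\tfrac14NK\sigma^p\ge cN^{-p}.$$
The vector $x'$ with entries $2NK\sigma$ at $i_1,\dots,i_N$ and zero elsewhere has norm $1$, and $G_N(x')=0$. This proves (b).

**Step 3. Construction for $p\ge2$.** Put
$$\beta=\tfrac13(2N)^{-1/p},\qquad\sigma=\frac{\alpha_0\beta}{16N},\qquad\nu=\sigma\beta^{p-2},\qquad Q=[\beta,3\beta]^{2N}.$$
Let $b(i)=\nu$ for $1\le i\le2N$ and $b(i)=0$ otherwise. Let
$$\omega(y)=\max_{|\xi|\le\nu}\{\xi y-\tfrac12\xi^2\beta^{2-p}\}.$$
At stage $k$, choose two distinct unused indices $i_k,i_k'\in\{1,\dots,2N\}$ at which $v$ is, respectively, largest and smallest among the unused indices. Put
$$H_k(u)=\max_{l\le k}\Big(\max\{u(i_l)-2\beta,\ 2\beta-u(i_l')\}-\frac{l\beta}{2N}\Big),$$
$$G_k(x)=\min_{u\in Q}\Big\{\frac\nu2H_k(u)+\sum_{i=1}^{2N}\omega(x(i)-u(i))\Big\}+\langle b,x\rangle .$$

For $u\in Q$, the function $y\mapsto\omega(y-u(i))+\nu y$ is constant for $y\le\beta/2$. Its derivative lies in $[0,2\nu]$, and its second derivative is at most $C|y|^{p-2}$. Holding a minimizing $u$ fixed, we obtain differentiability of $G_k$ and the remainder bound in (3.19). We also get
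$$\langle\nabla G_k(x),e\rangle^2\le8N\nu^2\sum_{i:\,x(i)\ge\beta/2}e(i)^2\le C\int d_p(x,e).$$
Since $|G_k(0)|\le4N\beta^p\le1$ and $\|\nabla G_k\|_q\le2\nu(2N)^{1/q}\le1$, both (3.18) and (3.19) hold.

Let $\chi$ be the projection of $\mathbb R$ onto $[\beta,3\beta]$. A minimizing $u$ satisfies $|u(i)-\chi(x(i))|\le\sigma$. Otherwise, moving $u(i)$ toward $\chi(x(i))$ would decrease the sum at rate $\nu$ and increase $\frac\nu2H_k$ at rate at most $\nu/2$. The function $\chi\circ j_q$ is nondecreasing and $\beta^{2-p}$-Lipschitz. Hence (3.20) gives
$$\big|u(i)-\chi\big(j_q(v(i)/\alpha)\big)\big|\le\frac{4\sigma}{\alpha_0}=\frac\beta{4N}.$$
Every index $i$ unused before stage $k$ therefore satisfies
$$u(i_k')-\frac\beta{2N}\le u(i)\le u(i_k)+\frac\beta{2N}.$$
So no later term of $H_N(u)$ exceeds the $k$th, which proves (a).

At stage $N$, the same inequalities give $H_N(u)\ge-\frac\beta{4N}-\frac\beta2\ge-\frac34\beta$, whereas $\min_QH_N\le-\beta$. The minimum of $G_N-\langle b,\cdot\rangle$ equals $\frac\nu2\min_QH_N$ and is attained in $Q$, which lies in the unit ball. The gap at $\hat x$ is thus at least $\nu\beta/8\ge cN^{-2}$. This proves (b). □

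**Remark 3.4.** Taking $f=0$ shows that the order in Theorem 3.1 is optimal in $\ell^p$ even when every operation on $f$ is free. The bound covers methods assembled from the steps (1.3) with $\lambda_n\le1/L$, since each such step takes two queries. Using the hard function as $f$, with $g=0$, gives the same conclusion for proximal point methods with bounded stepsizes.

## 4. An example

Let $\Omega\subset\mathbb R^d$ be a bounded open set, and give $X=W_0^{1,p}(\Omega)$ the norm $(\int_\Omega|\nabla u|^p)^{1/p}$. Up to a constant factor, the map $u\mapsto\nabla u(\omega)\cdot e$ is an isometry into $L^p(\Omega\times S^{d-1})$, so the results above apply. Consider
$$\min_{u\in K}\ \frac1p\int_\Omega k(\omega)|\nabla u|^p\,d\omega-\langle b,u\rangle, \tag{4.1}$$
where $K$ is nonempty, closed and convex, $b\in X^*$, and $0\le k\le1$ is measurable.

Take $r=p$, $L=1$ and $t=\frac12$. One iteration consists of two $p$-Laplace problems with constant coefficient: one for $\Pi$, and one over $K$ for the resolvent. If (4.1) has a solution, Theorem 3.1 gives convergence in $W_0^{1,p}$ with energy error $O(n^{-\min\{p,2\}})$, even when $k$ degenerates. If $k\ge1/\kappa$, Remark 3.3 halves the error every $O(\kappa^{1/\min\{p,2\}})$ iterations. The standard bound for (1.2) requires order $\kappa$ iterations per halving [5].

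The constants depend only on $p$. We have not optimized them, and we report no numerical tests.
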